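# An exponential gap in oracle complexity between efficiency and proper efficiency in Lipschitz quasiconvex multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many evaluations of function values and Greenberg–Pierskalla subgradients are needed to solve a problem with $m$ quasiconvex 1-Lipschitz objectives on the unit ball of $\mathbb R^n$. For convex objectives, minimizing the sum gives an $\varepsilon$-approximate properly efficient solution with trade-off bound $m-1$, at a cost polynomial in $n$, $m$ and $\log(1/\varepsilon)$. We prove that no method achieves this for quasiconvex objectives. On instances with $n$ and $\log(1/\varepsilon)$ polynomial in $m$, every randomized algorithm needs $2^{\Omega(m)}$ evaluations, even if the objectives are strongly quasiconvex and the trade-off bound is relaxed to $2^m$. For such parameters the exponent is optimal up to a factor $O(\log m)$. In contrast, polynomially many evaluations suffice for an $\varepsilon$-efficient solution, and also for the trade-off bound $\max\{m^5,\varepsilon^{-\delta}\}$ with any fixed $\delta>0$.

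**Keywords** Quasiconvex function · Multiobjective programming · Proper efficiency · Greenberg–Pierskalla subdifferential · Oracle complexity

**Mathematics Subject Classification** 90C26 · 90C29 · 90C60

## 1 Introduction

This paper concerns quasiconvex optimization, multiobjective programming, and the complexity of nonsmooth problems. With one objective, quasiconvexity is computationally almost as good as convexity. A normal vector to a sublevel set cuts off no better point, so cutting-plane and subgradient methods remain available [12,16]. We ask how much of this survives when there are many objectives.

Multiobjective programming has three standard solution concepts: weak efficiency, efficiency, and proper efficiency. The last one, in the form due to Geoffrion [5], rejects a solution if one objective can be improved greatly at a negligible price in all the others. For a decision maker this is informative only when the admissible trade-off ratio $M$ is specified; see [8,20].

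Kanzi and Soleimani-damaneh [11] gave necessary conditions and sufficient conditions for weak efficiency in terms of subdifferentials designed for quasiconvex functions, and proposed them as a basis for algorithms. They also identified what separates their setting from the convex one: a weighted sum of quasiconvex objectives need not be quasiconvex [11, Remark 2]. In the convex case, weighted sums are the standard source of properly efficient solutions. This raises the question whether quasiconvex subgradients can provide such solutions in some other way.

We answer this question for $m\ge2$ quasiconvex 1-Lipschitz objectives on the unit ball of $\mathbb R^n$. An algorithm may ask for values and Greenberg–Pierskalla subgradients. A point is called $(M,\varepsilon)$-proper if no objective can be improved by more than $\varepsilon$ plus $M$ times the largest deterioration. Such points exist whenever $M\ge m-1$. Put $\Lambda:=\log(1/\varepsilon)/\log M$.

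- For $M\ge m^5$, an $(M,\varepsilon)$-proper point can be found with $m^{10\Lambda}$ times a polynomial number of evaluations. In particular, an $\varepsilon$-efficient point can be found at a cost polynomial in $n$, $m$ and $\log(1/\varepsilon)$. Quasiconvex constraints are allowed if the feasible set contains a ball of known radius (Theorem 3.1).
- For $m\le M\le2^m$, and for suitable $n$ and $\log(1/\varepsilon)$ polynomial in $m$, every randomized algorithm needs $2^{\Omega(m)}$ evaluations, while $2^{O(m\log m)}$ suffice. The cost is already superpolynomial when $\Lambda$ is a suitable power of $\log m$ (Theorem 3.2 and Corollary 3.1).

The second statement is the main result. It shows that losing weighted sums has an exponential price, whatever scalarization or optimality condition replaces them.

Convergence results for quasiconvex multiobjective methods, such as [2], do not address this question. The approximation of whole Pareto sets in [17] uses feasibility tests like ours, but their number grows as a power of $1/\varepsilon$. Global minimization of sums of ratios is NP-hard [4]. However, a proper point need not minimize any weighted sum, and properness can be verified in polynomial time up to constant factors in $M$ and $\varepsilon$. The closest lower bounds in method are those for local search, fixed points and stationary points [1,9,10,13]. We know of no earlier superpolynomial oracle lower bound for proper efficiency in quasiconvex problems.

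Section 2 fixes the problem and the model of computation. Section 3 proves the upper bounds and then the lower bound.

## 2 Preliminaries

The Euclidean norm is $\|\cdot\|$, the closed unit ball is $\mathbb B$, and the standard unit vectors are $e_i$. We write $\mathbf 1:=(1,\dots,1)$, $t_+:=\max\{t,0\}$ and $\log:=\log_2$. Vector inequalities, the product $w\circ y$ and the quotient $y/w$ are taken coordinatewise.

A function $f:\mathbb R^n\to\mathbb R$ is quasiconvex if $f(\lambda x+(1-\lambda)x')\le\max\{f(x),f(x')\}$ for all $x\ne x'$ and $\lambda\in(0,1)$. As in [11], it is strongly quasiconvex if this inequality is always strict. Its Greenberg–Pierskalla subdifferential [6] is
$$\partial^{GP}f(x):=\{\xi\in\mathbb R^n:\ f(x')<f(x)\Longrightarrow \xi^T(x'-x)<0\}.$$
If $f$ is continuous and quasiconvex, this set contains a unit vector, by separation. If $f$ is also 1-Lipschitz on $\mathbb R^n$, such a unit vector is a subgradient in the sense of Plastria [19] as well.

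We consider the problem
$$\text{(P)}:\qquad \min\ F(x):=(f_1(x),\dots,f_m(x))\quad\text{s.t.}\quad x\in X:=\{x\in\mathbb B:\ g_j(x)\le0,\ j=1,\dots,q\}.$$

**Assumption A.** We have $m\ge2$. All $f_i$ and $g_j$ are continuous and quasiconvex on $\mathbb R^n$, the $f_i$ are 1-Lipschitz on $\mathbb B$, and $X$ contains a ball of known radius $\rho>0$.

Set $U:=F(X)+\mathbb R^m_+$, and for $x,x'\in X$ set
$$\operatorname{gain}(x,x'):=\max_i\,(f_i(x)-f_i(x')),\qquad \operatorname{loss}(x,x'):=\max_i\,(f_i(x')-f_i(x))_+ .$$

**Definition 2.1** Let $M>0$ and $\varepsilon\ge0$. A point $x\in X$ is called

(i) $\varepsilon$-efficient if $\operatorname{gain}(x,x')\le\varepsilon$ for all $x'\in X$ with $F(x')\le F(x)$;

(ii) $(M,\varepsilon)$-proper if $\operatorname{gain}(x,x')\le\varepsilon+M\operatorname{loss}(x,x')$ for all $x'\in X$.

Clearly (ii) implies (i). For $\varepsilon=0$ these notions are efficiency and Geoffrion's proper efficiency with constant $M$. A related approximate notion is studied in [20].

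Every $\varepsilon$-minimizer of $\sum_i f_i$ on $X$ is $(m-1,\varepsilon)$-proper. For convex objectives such a point can be computed with polynomially many evaluations, using only values of the objectives [7]. The next example shows that Greenberg–Pierskalla subdifferentials alone do not determine properness.

**Example 1** Let $X=[-1,1]$ and $f_1(x)=x$. The choices $f_2(x)=-x$ and $f_2(x)=-x^3/3$ have the same Greenberg–Pierskalla subdifferentials, and with either choice every point is efficient. With the first, every point is $(1,0)$-proper. With the second, $0$ is not $(M,0)$-proper for any $M$.

**Definition 2.2** An oracle for (P) is a fixed map which returns, at $x\in\mathbb R^n$, the value and a unit Greenberg–Pierskalla subgradient of each $f_i$ and each $g_j$. An instance is a problem together with an oracle.

An algorithm knows the parameters, calls the oracle at adaptively chosen points, and outputs a point. Our upper bounds are deterministic and use exact real arithmetic. Our lower bound allows randomization and unlimited computation between calls.

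## 3 Main results

We begin with the upper bounds. They use quasiconvexity only through the following standard consequence of the ellipsoid method.

**Lemma 3.1** *(Testing a target) Let Assumption A hold, and let $t\in\mathbb R^m$ and $\eta>0$. With $O(n^2\log(2+1/(\eta\rho)))$ oracle calls one can either find $x\in X$ with $F(x)\le t+\eta\mathbf 1$, or conclude correctly that $t\notin U$.*

**Proof** We may assume $\eta\le1$. Suppose that $F(x^*)\le t$ for some $x^*\in X$. Then $X':=x^*+\frac\eta2(X-x^*)$ consists of acceptable points and contains a ball of radius $\eta\rho/2$.

Run the ellipsoid method from $\mathbb B$. If the current center $x$ is not acceptable, then $\|x\|>1$, or some $g_j(x)>0$, or some $f_i(x)>t_i+\eta$. The vector $x$, or the corresponding subgradient, defines a halfspace through $x$ which contains $X'$. Each cut multiplies the volume by at most $e^{-1/(2n+2)}$. Hence an acceptable center is met within the stated number of steps, and if none is met then $t\notin U$. □

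We call this a test of $t$ with tolerance $\eta$. The same procedure, with the objectives ignored, finds a point of $X$.

**Theorem 3.1** *(Upper bounds) Let Assumption A hold and let $0<\varepsilon\le1/2$.*

*(i) If $M\ge m^5$ and $\Lambda=\log(1/\varepsilon)/\log M$, an $(M,\varepsilon)$-proper point can be found with $m^{10\Lambda}\operatorname{poly}(n,m,\log(M/(\varepsilon\rho)))$ oracle calls.*

*(ii) An $(m,\varepsilon)$-proper point can be found with $(m\log(1/\varepsilon))^{O(m)}\operatorname{poly}(n,\log(2/\rho))$ oracle calls.*

*In both cases the arithmetic work per call is polynomial in $n$, $m$ and $q$.*

**Proof** Call $y\in F(X)$ *$(\mu,r)$-stable* if
$$y-a+\frac{\|a\|_1}{\mu}\mathbf 1\notin U\qquad\text{for all }a\in\mathbb R^m_+\text{ with }\|a\|_1\ge r. \tag{1}$$
Stability persists when $\mu$ increases. Put $\mu_0:=m+\frac12$ and $r_0:=7m^2$. Every $y\in F(X)$ is $(\mu_0,r_0)$-stable. Indeed, the coordinate sum of the vector in (1) is then smaller than that of $y$ by $\|a\|_1/(2m+1)>2m$, while each $f_i$ varies by at most 2 on $X$.

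If $F(x)$ is $(M+1,\varepsilon)$-stable, then $x$ is $(M,\varepsilon)$-proper. Otherwise some $x'$ has loss $\lambda$ and a gain $\gamma>\varepsilon+M\lambda$ in a coordinate $i$. Then $a=(\gamma+\lambda)e_i$ violates (1), since $F(x')\le F(x)-a+\lambda\mathbf 1$ and $\lambda\le\|a\|_1/(M+1)$.

Fix an integer $D\ge1$ and a number $\omega\ge(D+m-1)/D$. Let $A$ be the set of $\alpha\in\mathbb R^m_+$ with $\|\alpha\|_1=1$ and $D\alpha\in\mathbb Z^m$. We describe a stage which, for $\mu\ge\mu_0$ and $r'<r\le r_0$, turns a $(\mu,r)$-stable point into an $(\omega^3\mu,r')$-stable one.

At the current point $y$, test the targets
$$y-\beta\alpha+\frac{\beta}{\omega\mu}\mathbf 1,\qquad \alpha\in A,\quad \beta\in\{r'\omega^j:\ j=-1,0,1,\dots\},\quad\beta\le r_0, \tag{2}$$
each with tolerance $(1-1/\omega)\beta/\mu$. If a test returns $x$, then $F(x)\le y-\beta\alpha+(\beta/\mu)\mathbf 1$. In that case replace $y$ by $F(x)$ and start the tests again. Adding these inequalities and using the stability of the initial point shows that the successful values of $\beta$ sum to less than $r$. So there are at most $\omega r/r'$ replacements.

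When the stage ends, no target in (2) belongs to $U$. Let $a\ge0$ and $s:=\|a\|_1\ge r'$. The case $s\ge r_0$ is covered by the first paragraph, so assume $s<r_0$. Choose $\beta$ in (2) with $s/\omega^2\le\beta\le s/\omega$. The integers $\lfloor(D+m-1)a_i/s\rfloor$ sum to at least $D$, so some $\alpha\in A$ satisfies $\alpha\le\omega a/s$. Consequently,
$$y-a+\frac{s}{\omega^3\mu}\mathbf 1\le y-\beta\alpha+\frac\beta{\omega\mu}\mathbf 1,$$
and the left side is not in $U$. Thus $y$ is $(\omega^3\mu,r')$-stable.

Run $k$ stages with the radii $r_j:=r_0(\varepsilon/r_0)^{j/k}$. The result is $(\omega^{3k}\mu_0,\varepsilon)$-stable, and the number of tests is at most
$$k\,\bigl(1+\omega(r_0/\varepsilon)^{1/k}\bigr)\,|A|\,\bigl(2+\log_\omega(r_0/\varepsilon)\bigr).$$

For (i), take $D=1$, $\omega=m$ and $k=\lfloor\log M/(5\log m)\rfloor$. Then $|A|=m$, $\omega^{3k}\mu_0\le m^{5k}\le M$ and $\varepsilon^{-1/k}\le m^{10\Lambda}$.

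For (ii), take $M=m$, $k=\lceil\log(r_0/\varepsilon)\rceil$, $D=20m^2k$ and $\omega=1+1/(20mk)$. Then $|A|\le(D+1)^m$, $(r_0/\varepsilon)^{1/k}\le2$ and $\omega^{3k}\mu_0\le e^{3/(20m)}\mu_0\le m+1$.

In both cases all tolerances are at least $(1-1/\omega)\varepsilon/(\omega(M+1))$, and Lemma 3.1 completes the proof. □

We add three comments on Theorem 3.1.

(1) For fixed $\delta>0$, the choice $M=\max\{m^5,\varepsilon^{-\delta}\}$ gives a polynomial algorithm. In particular, $\varepsilon$-efficient points can be computed in polynomial time. By (ii), so can $(m,\varepsilon)$-proper points when $m$ is fixed.

(2) Properness is easy to verify up to constant factors. For $M\ge1$, test the targets $F(x)-4re_i+\frac r{2M}\mathbf 1$ with tolerance $\frac r{2M}$, for all $i$ and all $r\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ with $r\le1$. If $x$ is $(M,\varepsilon)$-proper, no test returns a point. If no test returns a point, $x$ is $(16M,4\varepsilon)$-proper.

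(3) Weakening a stability requirement slightly at each finer scale is also the principle of the trapping method of Bubeck and Mikulincer [3] for stationary points.

We turn to the lower bound. Lemma 3.2 hides the points where a function has small gradient at the end of a long path. Lemma 3.3 stacks copies of this function at many scales, until the trade-offs are extreme everywhere except at hidden points. Lemma 3.4 turns the resulting surface into a quasiconvex problem.

Throughout the construction, $K$ is a sufficiently large integer and
$$N:=2^K,\qquad d:=1028K+2 .$$
The hidden data are *keys* $v_1,\dots,v_{N-1}\in\{-1,1\}^{4K}$. All implied constants are absolute.

**Lemma 3.2** *(A hidden path) There are differentiable functions $G_0,\dots,G_{N-1}:\mathbb R^{d-1}\to[0,\infty)$, with $G_s$ determined by $v_1,\dots,v_s$, and a relation "$z$ guesses $v_r$", such that the following hold. Here $\tau$ denotes the first coordinate of $z$.*

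*(i) Whether $z$ guesses $v_r$ depends only on $z,v_1,\dots,v_r$. For given $z,v_1,\dots,v_{r-1}$, it holds for at most one value of $v_r$.*

*(ii) $G_0(0)\le N$, $\|\nabla G_s\|\le1/10$, and $\nabla G_s$ is 1-Lipschitz.*

*(iii) If $s<N-1$ and $\|\nabla G_s(z)\|\le K^{-10}$, then $G_{s+1}(z)\le G_s(z)-N^{-2}$.*

*(iv) Let $S<s$. Then $G_s(z)\ge G_S(z)+N^{-2}$ if $\|z\|_\infty\ge N^3$. The same holds if $\tau\notin(S+1,S+3)$ and $z$ guesses no $v_r$ with $r>S$.*

**Proof** *Step 1: functions of $\tau$.* Let $\nu(r)$ be the exponent of 2 in the positive integer $r$. Let $r_k(s)$ be the least integer $r>s$ with $\nu(r)=k$. By the *average* of a function $f$ we mean $\tau\mapsto\int_0^1f(\tau-t)\,dt$. For $0\le s<N$, let $W_s$ be the average of
$$(\tau-N)_++\sum_{k=0}^{K-1}\min\{(\tau-r_k(s))_+,\,2^{k+1}\}.$$

This piecewise linear function vanishes up to $s+1$ and has slope 1 on $(s+1,s+2)$. After $s+1$ its slope lies in $[1,K+1]$. To see the lower bound at a noninteger $\tau\in(s+1,N)$, take the integer $r\in(s,\tau)$ with the largest $k=\nu(r)$. Between two integers with $\nu=k$ lies one with larger $\nu$, so $r=r_k(s)$ and $\tau<r+2^{k+1}$. Therefore
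$$W_s=0\text{ on }(-\infty,s+1],\quad W_s(\tau)=\tfrac12(\tau-s-1)^2\text{ on }[s+1,s+2],\quad 1\le W_s'\le K+1\text{ on }[s+2,\infty). \tag{3}$$
Passing from $r-1$ to $r$ only shifts the term $k=\nu(r)$ to the right by $2^{k+1}$. Hence
$$W_{r-1}(\tau)\ge W_r(\tau),\text{ with strict inequality exactly when } r<\tau<r+2^{\nu(r)+2}+1 . \tag{4}$$
Also $0\le W_S-W_s\le2N$ for $S<s$.

For $1\le r<N$ and $k=\nu(r)$, let $a_r$ be the average of
$$40K\bigl(2^{k+3}-|\tau-r-1-2^{k+3}|\bigr)_+ .$$
It vanishes outside $(r+1,\,r+2+2^{k+4})$, so at most $9K$ of these functions are nonzero at any point. Moreover, $a_r\le40K\,2^{k+3}$, $|a_r'|\le40K$, the derivative $a_r'$ is $80K$-Lipschitz, and
$$a_r(\tau)=40K(\tau-r-\tfrac32)\ge10K(\tau-r)\qquad\text{for } r+2\le\tau\le r+1+2^{k+3}. \tag{5}$$

*Step 2: definition of $G_s$.* Color $1,\dots,N-1$ with 257 colors so that distinct $r,r'$ of the same color satisfy
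$$|r-r'|>2^{7+\min\{\nu(r),\nu(r')\}}. \tag{6}$$
This can be done greedily in order of nonincreasing $\nu$. When $r$ is reached, the earlier conflicting integers are multiples of $2^{\nu(r)}$ within distance $2^{\nu(r)+7}$, and there are at most 256 of them.

Write $z=(\tau,u)$ with $u=(u_{ji})\in\mathbb R^{257\times4K}$. With the sums restricted to integers $r$ of color $j$, put
$$c^s_{ji}:=\sum_{r\le s}a_r(\tau)v_{r,i},\qquad R^s_j:=\sum_{r>s}a_r(\tau),\qquad I^s_{ji}:=[c^s_{ji}-R^s_j,\ c^s_{ji}+R^s_j].$$
These intervals shrink as $s$ increases. Let $\chi(t):=t^2/2$ on $[0,1]$ and $\chi(t):=t-\frac12$ for $t\ge1$. Define
$$P_s(z):=\sum_{j,i}\chi\bigl(\operatorname{dist}(u_{ji},I^s_{ji})\bigr),$$
$$\widetilde G_s(z):=N+2-\tau+2W_s(\tau)+\Bigl(1+\frac sN\Bigr)(1+P_s(z)),\qquad G_s:=K^{-6}\widetilde G_s .$$
If $r$ has color $j$, we say that $z$ guesses $v_r$ when $(u_{ji}-c^{r-1}_{ji})v_{r,i}>0$ for all $i$. This gives (i).

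By (3), $\widetilde G_s\ge0$, and $\widetilde G_0(0)=N+3$. The endpoints of the intervals have first and, almost everywhere, second derivatives of size $O(K^2)$. The derivative of $t\mapsto\chi(t_+)$ is bounded by 1 and 1-Lipschitz. So $\nabla\widetilde G_s$ has norm $O(K^3)$ and Lipschitz constant $O(K^5)$. This proves (ii).

*Step 3: proof of (iii).* Here $\|\nabla\widetilde G_s(z)\|\le K^{-4}$, and therefore $\|\nabla_uP_s(z)\|\le K^{-4}$. It follows that $P_s(z)\le1$ and
$$|\partial_\tau P_s(z)|\le360K^2\|\nabla_uP_s(z)\|_1=O(K^{-3/2}).$$
Hence $|2W_s'(\tau)-1|<\frac12$, and (3) gives $\frac14<\tau-s-1<\frac34$. For such $\tau$ both $a_{s+1}$ and $W_{s+1}$ vanish. Thus $P_{s+1}(z)=P_s(z)$ and
$$\widetilde G_{s+1}(z)-\widetilde G_s(z)\le-\tfrac1{16}+\tfrac2N\le-\tfrac1N .$$
Since $K^6\le N$, (iii) follows.

*Step 4: proof of (iv).* For $S<s$ we have $P_s\ge P_S$, and so
$$\widetilde G_s-\widetilde G_S\ge-2(W_S-W_s)+(P_s-P_S)+\frac{1+P_s}N . \tag{7}$$
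It suffices to show that the right side is at least $1/N$.

This is clear when $W_S(\tau)=W_s(\tau)$. By (4), that covers $\tau\le S+1$ and $\tau\ge N^3$. All the intervals lie within $O(K^2N)$ of the origin, so $\|u\|_\infty\ge N^3$ gives $P_s\ge N^3/2$, which also suffices.

It remains to consider $\tau\ge S+3$ with $W_S(\tau)>W_s(\tau)$, when no key after $v_S$ is guessed. Let $r$ be the least integer in $(S,s]$ with $W_{r-1}(\tau)>W_r(\tau)$, and let $j$ be its color. Then $r\le\lfloor\tau\rfloor-2$, because otherwise (4) would make $\lfloor\tau\rfloor-2$ a smaller such integer. By (3)–(5),
$$2\le\tau-r<2^{\nu(r)+3},\qquad a_r(\tau)\ge10K(\tau-r),\qquad W_S(\tau)=W_{r-1}(\tau)\le(K+1)(\tau-r).$$

Consider the integers $r'>r$ of color $j$ with $a_{r'}(\tau)>0$. They satisfy $r'<\tau$, so (6) forces $2^{\nu(r')}<2^{-7}(\tau-r)$. By (6) and the lengths of the supports, their values $\nu(r')$ are distinct. Summing a geometric series gives
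$$R^r_j\le40K\cdot8\cdot2\cdot2^{-7}(\tau-r)=5K(\tau-r).$$
Since $z$ does not guess $v_r$, there is an $i$ with $(u_{ji}-c_{ji}^{r-1})v_{r,i}\le0$. For this $i$,
$$\operatorname{dist}(u_{ji},I^r_{ji})=|u_{ji}-c^{r-1}_{ji}|+a_r(\tau)-R^r_j\ge\operatorname{dist}(u_{ji},I^{r-1}_{ji})+5K(\tau-r).$$
Using $\chi(t+t')\ge\chi(t)+t'-\frac12$, we obtain
$$P_s-P_S\ge P_r-P_{r-1}\ge5K(\tau-r)-\tfrac12\ge2W_S(\tau).$$
Together with (7), this proves (iv). □

**Remark 1** Hiding a solution at the end of a path is the classical technique of [1,9,10]. The property needed here is that the path has exponential length, while the gradient in (iii) is smaller than the Lipschitz constant by only a polynomial factor. This allows the construction to be repeated enough times within polynomially many digits of accuracy.

We now build the surface. Fix $M$ with $1\le\log M\le N^{1/4}$, and set
$$B:=\lceil\ln M\rceil+4,\qquad L:=20dBK^{20},\qquad \sigma_k:=e^{-3B}N^{-11k}.$$
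Let $b$ be the least positive integer such that $\Delta:=2B/(2^b-1)\le\sigma_Le^{-B}/4$, and put
$$\Gamma:=\{-B,-B+\Delta,\dots,B\}^d,\qquad J:=bd+1 .$$
Then $b=O(K^{22}\log M)$, $L\le N$ and $J\le N^{1/3}$.

Let $\Pi$ be a $(d-1)\times d$ matrix whose rows form an orthonormal basis of $\mathbf 1^\perp$. Let $\mathcal W$ be the set of vectors in $[e^{-B},e^B]^d$ whose coordinates are integer powers of $e^{1/N}$. Thus $|\mathcal W|\le N^{2d}$. For each $1\le k\le L$ and $w\in\mathcal W$, take a translate $\mathcal L_{k,w}$ of the lattice $N^7\mathbb Z^{d-1}$. For $y\in\Gamma$, let $Z(y)$ be the set of all points
$$z=\Pi(w\circ y)/\sigma_k-\zeta\qquad(1\le k\le L,\ w\in\mathcal W,\ \zeta\in\mathcal L_{k,w})$$
with $\|z\|_\infty<N^3$. The translates can be chosen so that
$$|Z(y)|\le J\qquad\text{for all }y\in\Gamma. \tag{8}$$

Indeed, choose them independently and uniformly. For fixed $y$, each pair $(k,w)$ contributes at most one point, and does so with probability $(2N^{-4})^{d-1}$. These probabilities sum to less than $1/2$, so $J$ or more pairs contribute with probability at most $2^{-J}$. Since $|\Gamma|=2^{J-1}$, a good choice exists. We fix one, independently of the keys.

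Next we define a finite forest. Each node is a pair $(h,w)$, where $h$ is a function on $[-B,B]^d$ and $w\in[e^{-B},e^B]^d$. For each $p\in\Gamma$ there is a root, of depth 0, with
$$h(y)=\sum_ie^{-y_i}+\sigma_0\|y-p\|^2,\qquad w_i=e^{-p_i}.$$
Let $(h,w)$ be a node of depth $k-1$ that is not a leaf. Each *center* $p\in\Gamma$ gives children of this node, as follows. Put
$$\hat\gamma:=-\nabla h(p),\qquad h^p(y):=h(y)+\|w\circ(y-p)\|^2/\sigma_{k-1}.$$

- Suppose that $\hat\gamma\in[\frac1{8M},8M]^d$ and $w/2\le\hat\gamma\le2w$. Round $\hat\gamma$ down coordinatewise to $w'\in\mathcal W$. Let $\zeta\in\mathcal L_{k,w'}$ be nearest to $\Pi(w'\circ p)/\sigma_k$, with ties broken by a fixed rule. For each *index* $s\in\{0,\dots,N-1\}$ there is a child $(h',w')$, where
$$h'(y):=h^p(y)+\sigma_kG_s\bigl(\Pi(w'\circ y)/\sigma_k-\zeta\bigr).$$
- Otherwise $p$ gives the single child $(h^p,w)$, which is called *stopped*.

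The leaves are the stopped nodes and the nodes of depth $L$. For $y\in\Gamma$, let $H(y)$ be the minimum of $h(y)$ over all leaves. Let $H^S(y)$ be the minimum over the leaves whose branches use only indices at most $S$. Then $0<H\le H^S$, and $H^S$ is determined by $v_1,\dots,v_S$.

We call $S\in\{0,\dots,N-1\}$ *admissible* for $y$ if no point of $Z(y)$ has its first coordinate in $(S+1,S+3)$. This does not depend on the keys.

**Lemma 3.3** *(Amplification of trade-offs) Let $y\in\Gamma$, and fix a branch whose leaf attains $H(y)$.*

*(i) $H(y)\le de^B+1$, and $H(y+\Delta e_i)\le H(y)$ whenever $y+\Delta e_i\in\Gamma$.*

*(ii) If the branch does not use the index $N-1$, then for some $i$ either*
$$y-\Delta e_i\in\Gamma\quad\text{and}\quad H(y-\Delta e_i)\le H(y)+\frac{3\Delta}{8M},$$
*or*
$$y+\Delta e_i\in\Gamma\quad\text{and}\quad H(y+\Delta e_i)\le H(y)-2M\Delta .$$

*(iii) Suppose that $S$ is admissible for $y$ and no point of $Z(y)$ guesses a key $v_r$ with $r>S$. Then the branch uses only indices at most $S$, and $H(y)=H^S(y)$.*

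**Proof** *Step 1: smoothness.* Every node $(h,w)$ of depth $k$ satisfies
$$\bigl\|(\nabla h(y')-\nabla h(y''))/w\bigr\|\le\frac2{\sigma_k}\|w\circ(y'-y'')\|,\qquad y',y''\in[-B,B]^d. \tag{9}$$
For a root, the constant is at most $(e^B+2\sigma_0)e^{2B}\le2/\sigma_0$. In passing to a child, the quadratic term adds $2/\sigma_{k-1}$. Replacing $w$ by $w'\in[w/3,3w]$ multiplies the constant by at most 9, and the term containing $G_s$ adds $1/\sigma_k$. Since $36/\sigma_{k-1}\le1/\sigma_k$, (9) follows by induction.

*Step 2: consequences of minimality.* All terms added along a branch are nonnegative. By Lemma 3.2(ii), choosing the center $p=y$ and the index 0 at depth $k$ adds at most $N^8\sigma_k$ to the value at $y$. Continuing in this way down to a leaf gives
$$H(y)\le h(y)+2N^8\sigma_{k+1}=h(y)+2N^{-3}\sigma_k \tag{10}$$
for every node $(h,w)$ of depth $k$. The root with $p=y$ gives the first claim in (i).

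Denote the nodes of the fixed branch by $(h_k,w^k)$ and their centers by $p^k$. Then $h_k(y)\le H(y)$. Applying (10) to the root with center $y$, and to $h_{k-1}$, we get
$$\|y-p^0\|\le\frac1N,\qquad\|w^{k-1}\circ(y-p^k)\|\le\frac{\sigma_{k-1}}{2N}\quad(k\ge1). \tag{11}$$
If the node of depth $k\ge1$ is not stopped, let $s_k$ be its index and let $z_k$ be the argument of $G_{s_k}$ at $y$. Applying (10) to its siblings with the same center gives
$$G_{s_k}(z_k)<G_s(z_k)+N^{-2}\qquad\text{for all }s. \tag{12}$$
Either $z_k\in Z(y)$ or $\|z_k\|_\infty\ge N^3$. So (12) and Lemma 3.2(iv) prove (iii).

*Step 3: the slopes.* Put $\gamma^k:=-\nabla h_k(y)$. We show by induction that $\frac45w^k\le\gamma^k\le\frac65w^k$ at every node of the branch that is not stopped. At the root, (11) shows that $\gamma^0_i$ and $w^0_i$ are both $e^{-y_i}(1+O(1/N))$.

Assume the claim at depth $k-1$, and let $\hat\gamma=-\nabla h_{k-1}(p^k)$. By (9) and (11),
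$$|\hat\gamma_i-\gamma_i^{k-1}|\le w_i^{k-1}/N .$$
By (11), the $i$th partial derivative of the new quadratic term at $y$ has the same bound. In particular, the condition $w^{k-1}/2\le\hat\gamma\le2w^{k-1}$ holds.

If the node of depth $k$ is stopped, it follows that $\hat\gamma\notin[\frac1{8M},8M]^d$ and $\gamma^k_i=\hat\gamma_i(1+O(1/N))$. Then $\gamma^k\ge w^k/2$, and
$$\gamma^k_i\le\frac1{4M}\quad\text{or}\quad\gamma_i^k\ge4M\qquad\text{for some }i. \tag{13}$$
If the node is not stopped, then $w^k_i=\gamma_i^{k-1}(1+O(1/N))$. With $\theta:=\Pi^T\nabla G_{s_k}(z_k)$ we obtain
$$\gamma^k_i=\gamma_i^{k-1}\bigl(1-\theta_i+O(1/N)\bigr)=w_i^k\bigl(1-\theta_i+O(1/N)\bigr). \tag{14}$$
The implied constants do not depend on $k$. As $\|\theta\|\le1/10$, the induction is complete.

Write $(h,w)$ for the leaf and $\gamma$ for its slope. Then $\gamma\ge w/2$, and (9) gives
$$H(y\pm\Delta e_i)\le h(y\pm\Delta e_i)\le H(y)\mp\gamma_i\Delta+\frac{w_i^2\Delta^2}{\sigma_L}\le H(y)\mp\gamma_i\Delta+\frac{\gamma_i\Delta}2 \tag{15}$$
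whenever $y\pm\Delta e_i\in\Gamma$. This completes the proof of (i).

*Step 4: proof of (ii).* Suppose that no index on the branch equals $N-1$. By (12) and Lemma 3.2(iii), each vector $\theta$ in (14) has norm greater than $K^{-10}$. Also $\sum_i\theta_i=0$, by the choice of $\Pi$. Since $\ln(1-t)\le-t-t^2/4$ for $|t|\le1/10$,
$$\sum_i\ln\gamma_i^k\le\sum_i\ln\gamma_i^{k-1}-\frac{\|\theta\|^2}4+O(d/N)\le\sum_i\ln\gamma_i^{k-1}-\frac{K^{-20}}5 .$$
By Step 3, these sums have absolute value at most $d(B+1)$. But $LK^{-20}/5=4dB>2d(B+1)$. Hence the leaf is stopped, and (13) holds.

Now (15) gives the required inequality, provided that the relevant neighbor of $y$ lies in $\Gamma$. If the leaf has depth 1, then $\gamma_i=e^{-y_i}(1+O(1/N))$. So $y_i>0$ in the first case of (13), and $y_i<0$ in the second. If the leaf is deeper, the node of depth 1 was not stopped. Then $e^{-y_j}\in[\frac1{9M},9M]$, and so $|y_j|\le B-1$, for every $j$. In each case the neighbor lies in $\Gamma$. □

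**Remark 2** Adding perturbations at rapidly decreasing scales, so that their first-order effects cancel and their second-order effects accumulate, is an idea of Nash [15]. Here the accumulating quantity is $-\sum_i\ln\gamma_i$. The translates in (8) prevent a single point from trying many guesses at once.

**Lemma 3.4** *(Quasiconvex realization) There is $n_0=O(d^3b^5)$ such that, for each $n\ge n_0$, there are strongly quasiconvex, $2^{O(b)}$-Lipschitz functions $f_1,\dots,f_{d+1}$ on $\mathbb R^n$ and a map $Y:\mathbb R^n\to\Gamma$ with the following properties.*

*(i) The map $Y$ and the functions $f_1,\dots,f_d$ do not depend on the keys.*

*(ii) $f_{d+1}(x)=\max_{y\in\Gamma}H(y)\kappa_y(x)$, where the functions $\kappa_y$ are positive and do not depend on the keys. A unit vector in $\partial^{GP}f_{d+1}(x)$ is determined by $x$ and a maximizing $y$.*

*(iii) If $x$ is $(M,\Delta/2)$-proper for these objectives on the ball $b\sqrt d\,\mathbb B$, then every branch attaining $H(Y(x))$ uses the index $N-1$.*

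**Proof** Put $Q:=2^b-1$ and $\eta:=1/(8d)$. Assign a unit vector to each binary string of length at most $b$, so that distinct vectors have inner product at most $\eta/b^2$ in absolute value. Random sign vectors and Hoeffding's inequality show that this is possible in dimension $O(d^2b^5)$.

Write $s,t\in\{0,\dots,Q\}$ with $b$ binary digits. Let $\varphi_s$ be the sum of the vectors of the prefixes of $s$ that end in 1. Let $\psi_t$ be the sum of the vectors of the strings obtained from a prefix of $t$ ending in 0 by changing that last digit to 1. The two sums have exactly one common string if $s>t$, and none otherwise. Thus all these vectors have norm at most $b$, $\psi_Q=0$, and
$$|\psi_t^T\varphi_s-1|\le\eta\quad(s>t),\qquad|\psi_t^T\varphi_s|\le\eta\quad(s\le t). \tag{16}$$

Let $x^{(1)},\dots,x^{(d)}$ be disjoint blocks of coordinates of $x$, each of this dimension. Put $[\alpha]:=\min\{1,\alpha_+\}$, and for $y\in\Gamma$ put $t_i(y):=(y_i+B)/\Delta$. Define $\bar F=(\bar f_1,\dots,\bar f_{d+1})$ by
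$$\bar f_i(x):=-B+\Delta\max_{0\le t<Q}(t+1)\bigl[\psi_t^Tx^{(i)}/\eta-1\bigr],\qquad i\le d,$$
$$\bar f_{d+1}(x):=\max_{y\in\Gamma}H(y)\Bigl[2-4\sum_i\psi_{t_i(y)}^Tx^{(i)}\Bigr].$$

For $y\in\Gamma$, let $x_y\in b\sqrt d\,\mathbb B$ have the blocks $\varphi_{t_i(y)}$ and zeros elsewhere. By (16), $\bar f_i(x_y)=y_i$ for $i\le d$. In $\bar f_{d+1}(x_y)$, the bracket belonging to $y'$ is 0 unless $y'\ge y$, and it is 1 for $y'=y$. Since $H$ is nonincreasing by Lemma 3.3(i),
$$\bar F(x_y)=(y,H(y)). \tag{17}$$

For arbitrary $x$, let $Y(x)$ be $(\bar f_1(x),\dots,\bar f_d(x))$ rounded down to $\Gamma$. For $t=t_i(Y(x))$ we have $\psi_t^Tx^{(i)}<2\eta$. Otherwise $t<Q$ and $\bar f_i(x)\ge Y_i(x)+\Delta$, which is impossible. So the bracket belonging to $Y(x)$ equals 1, and
$$\bar F(x)\ge\bigl(Y(x),H(Y(x))\bigr). \tag{18}$$

Suppose that a branch attaining $H(Y(x))$ avoids the index $N-1$. Let $y'$ be the neighbor of $Y(x)$ given by Lemma 3.3(ii). By (17) and (18), the move from $x$ to $x_{y'}$ either has gain at least $\Delta$ and loss at most $3\Delta/(8M)$, or has gain at least $2M\Delta$ and loss at most $\Delta$. In both cases, for $\bar F$,
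$$\operatorname{gain}(x,x_{y'})-M\operatorname{loss}(x,x_{y'})\ge\tfrac58\Delta . \tag{19}$$

To obtain the functions $f_i$, replace every bracket $[\ell(x)]$ above, where $\ell$ is affine, by
$$[\ell_\delta(x)]+\delta\,(2+\arctan\ell_\delta(x)),\qquad \ell_\delta(x):=\ell(x)+\delta\sqrt{1+\|x\|^2}.$$
This is a strictly increasing function of a strictly convex function, so it is strongly quasiconvex. Finite maxima preserve strong quasiconvexity. Choose $\delta\in(0,1)$, independently of the keys, so small that $|f_i-\bar f_i|\le\Delta/(100M)$ on the ball. Then the left side of (19) stays above $\Delta/2$, which proves (iii). Statement (i) and the Lipschitz bound follow from the formulas.

Finally, let $\ell_\delta$ belong to a maximizing term of $f_{d+1}(x)$. If $f_{d+1}(x')<f_{d+1}(x)$, then $\ell_\delta(x')<\ell_\delta(x)$, and hence $\nabla\ell_\delta(x)^T(x'-x)<0$. So the normalized gradient is a subgradient. If this gradient vanishes, there is no such $x'$, and we take $e_1$. This proves (ii). □

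**Remark 3** Weber [21] showed that every finite set of outcomes generates the attainable set of a market with continuous quasiconcave utilities. Lemma 3.4 is a realization result of the same kind, which also controls the Lipschitz constants and what a subgradient reveals. The functions $\bar f_i$ are maxima of quasiaffine functions, as in Penot and Volle [18]. Relation (16) is a form of the fingerprinting of the greater-than function in communication complexity [14].

**Theorem 3.2** *(Lower bound for proper efficiency) There is an absolute constant $C$ such that the following holds. Let $K\ge C$ be an integer, and let*
$$m\ge1028K+3,\qquad1\le\log M\le2^{K/4},\qquad n\ge(K\log M)^C,\qquad0<\varepsilon\le M^{-K^C}.$$
*For every randomized algorithm making at most $2^{K/2}$ oracle calls, there is an instance with $X=\mathbb B$ and with $m$ strongly quasiconvex 1-Lipschitz objectives on which the output is $(M,\varepsilon)$-proper with probability at most $2^{-K}$.*

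**Proof** Take the objectives of Lemma 3.4, and repeat $f_1$ until there are $m$ of them. Rescale the variables so that the ball becomes $\mathbb B$, and divide all objectives by a common factor $2^{O(b)}$ so that they are 1-Lipschitz. This leaves $M$ unchanged and replaces $\Delta/2$ by a number at least $2^{-O(b)}$. Since $b=O(K^{22}\log M)$, for large $C$ this number is at least $\varepsilon$, and $n\ge n_0$. So we may work with the unscaled objectives and the accuracy $\Delta/2$.

Fix an ordering of $\Gamma$. For $f_{d+1}$, the oracle uses the first maximizer in Lemma 3.4(ii). Its answers for the other objectives are fixed independently of the keys.

Choose the keys independently and uniformly. By averaging over the algorithm's random choices, it suffices to bound the success probability of a deterministic algorithm. We may assume that it makes exactly $T:=\lfloor\sqrt N\rfloor$ calls and is defined on all sequences of answers.

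*The simulated run.* For $1\le t\le T+1$, consider the $2J+1$ integers $S$ with $2J(t-1)\le S\le2Jt$. They are all less than $N-1$, because $J\le N^{1/3}$. Each point of $Z(y)$ makes at most two integers inadmissible for $y$. By (8), at least one integer in this range is therefore admissible. Let $S_t(y)$ be the least one, and put
$$\Gamma_{t,S}:=\{y\in\Gamma:\ S_t(y)=S\}.$$
For each $t$ these sets partition $\Gamma$, and they do not depend on the keys.

Run the algorithm, but answer its $t$th call with $H(y)$ replaced by $H^{S_t(y)}(y)$. Denote the query points by $x^1,\dots,x^T$ and the output by $x^{T+1}$. By induction, $x^t$ depends only on the first $2J(t-1)$ keys.

For $t\le T$ and each nonempty $\Gamma_{t,S}$, let $y_{t,S}$ be the first maximizer of $H^S(y)\kappa_y(x^t)$ on $\Gamma_{t,S}$. This point depends only on $v_1,\dots,v_S$. Also put $y^*:=Y(x^{T+1})$, which depends only on the first $2JT$ keys.

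Let $E$ be the event that at least one of the following occurs:

- for some $(t,S)$, a point of $Z(y_{t,S})$ guesses a key $v_r$ with $r>S$;
- a point of $Z(y^*)$ guesses a key $v_r$ with $r>2JT$.

In each case the guessing point is determined by the keys preceding $v_r$. Lemma 3.2(i) and (8) give
$$\Pr(E)\le\bigl(T(2J+1)+1\bigr)\cdot J\cdot N\cdot2^{-4K}\le N^{-1}.$$

*Comparison with the true run.* Suppose that $E$ does not occur. Lemma 3.3(iii) gives $H(y_{t,S})=H^S(y_{t,S})$. Since $H\le H^S$ everywhere, $y_{t,S}$ is also the first maximizer of $H(y)\kappa_y(x^t)$ on $\Gamma_{t,S}$, with the same value. Taking the maximum over $S$ shows that the simulated answer at $x^t$ is the true answer. Hence the true run coincides with the simulated run.

By Lemma 3.3(iii) again, a branch attaining $H(y^*)$ uses only indices at most $S_{T+1}(y^*)<N-1$. Lemma 3.4(iii) now shows that the output is not $(M,\Delta/2)$-proper. The success probability is thus at most $\Pr(E)\le2^{-K}$. □

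The two theorems combine as follows. By the *complexity* we mean the least number of calls with which a randomized algorithm finds an $(M,\varepsilon)$-proper point with probability at least $1/2$, on every instance with $X=\mathbb B$ satisfying Assumption A.

**Corollary 3.1** *There is an absolute integer constant $C'$ such that the following hold for all sufficiently large $m$.*

*(i) If $m\le M\le2^m$, $n=m^{C'}$ and $\varepsilon=2^{-m^{C'}}$, the complexity lies between $2^{\Omega(m)}$ and $2^{O(m\log m)}$.*

*(ii) If $M=m^5$, $n=m$ and $\Lambda=(\log m)^{C'}$, the complexity is at least $m^{(\log m)/2}$.*

*In both cases an $\varepsilon$-efficient point can be found with $m^{O(1)}$ calls.*

**Proof** Take an integer $C'\ge3C$. For (i), apply Theorem 3.2 with $K=\lfloor(m-3)/1028\rfloor$, and Theorem 3.1(ii). For (ii), apply Theorem 3.2 with $K=\lceil(\log m)^2\rceil$. The last statement is Theorem 3.1(i) with the trade-off bound $\max\{m^5,1/\varepsilon\}$. □

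The following points describe the scope of these results.

(1) In Corollary 3.1 a solution always exists, since $M\ge m-1$, and solutions can be verified in polynomial time up to constant factors. The difficulty lies only in finding one.

(2) The hard objectives are Lipschitz and strongly quasiconvex, which are the regularity hypotheses on the objectives in [11, Theorems 3.1 and 3.2]. In particular, they have no flat regions and no nonglobal local minimizers.

(3) The lower bound covers every method that solves polynomially many weighted max-scalarizations to polynomially many digits, however the weights and reference points are adapted. Each such subproblem is solved by bisection and Lemma 3.1.

Finally, Theorem 3.2 is a statement about oracles, and it makes no claim for explicitly given classes such as linear fractional programs. We have not determined the complexity when $\Lambda$ tends to infinity more slowly than the power of $\log m$ in Corollary 3.1(ii).
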